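# Differentially Private Exploration in Linear MDP with One Curator per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private reinforcement learning in linear MDPs when each of the $H$ steps of an episode is handled by a different curator, and the curators exchange only differentially private messages. No party sees a transition. Least-squares value iteration then needs an inner product across two parties, which is known to be expensive under privacy. We nevertheless give a polynomial-time algorithm with regret $\mathrm{poly}(d,H)\cdot\widetilde O(\sqrt K+1/\epsilon)$ over $K$ episodes, against adaptively chosen initial states. The dependence on $K$ and $\epsilon$ is optimal up to logarithms, even for a single trusted curator. The algorithm connects the steps through a public random label, drawn after each user arrives. Such fresh randomness is necessary: every protocol that posts a deterministic policy before the user arrives has regret $\Omega(\min\{K,\sqrt K/\epsilon\})$, already with two steps, two states and two actions.

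## 1 Introduction

Sequential services are often delivered by several institutions. A patient may be assessed at a clinic, treated at a hospital and followed up at a rehabilitation center. Each institution holds its own part of the record and may be unable to share it. Yet the quality of a decision at one institution shows only in the records of the next.

Private reinforcement learning (RL) usually assumes that someone sees the whole record. Following Vietri et al. (2020), one trusted agent serves $K$ users for $H$ steps each and guarantees *joint differential privacy* (JDP). Typically it posts private statistics on a public *billboard* and computes each action from the billboard and the current state.

For linear MDPs, Ngo, Vietri and Wu (2022) post noisy versions of two statistics:
$$\Lambda_h=\sum_i\phi(x_h^i,a_h^i)\phi(x_h^i,a_h^i)^\top,\qquad y_h=\sum_i\phi(x_h^i,a_h^i)\big(r_h^i+V_{h+1}(x_{h+1}^i)\big).$$
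The Gram matrices are kept by $H$ separate counters, and only $y_h$ joins one step to another. This suggests a question. *What is the cost of privacy if the $H$ counters belong to $H$ parties that do not trust one another?*

There is reason to expect a large cost. The vector $y_h$ becomes an inner product between the data of two parties. A trusted curator can release an inner product of length $K$ with error $O(1/\epsilon)$, whereas two parties incur error growing as $\sqrt K$ (McGregor et al., 2010). We show that this obstacle is real for value estimation and for deterministic posted policies, but that a randomized learner can avoid it.

### 1.1 Our contributions

**Our results.** We give a polynomial-time $(\epsilon,\delta)$-private algorithm for $H$ curators with regret
$$\widetilde O\left(d^{5/2}H^{9/2}\sqrt K+\frac{d^4H^6\sqrt{\log(1/\delta)}}{\epsilon}\right)$$
(Theorems 5 and 6). It updates its randomized policy $O(dH\log K)$ times, uses no cryptography and needs no coverage assumption. Every statistic it posts is a sum over the records of a single step.

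We also prove two lower bounds (Theorem 10). Protocols that post a deterministic policy in advance, as private LSVI-UCB does, have regret $\Omega(\min\{K,\sqrt K/\epsilon\})$. And no protocol can estimate the optimal value with error $o(\min\{1,1/(\epsilon\sqrt K)\})$. At $\epsilon=K^{-1/2}$, deterministic posted policies thus have linear regret and values cannot be estimated consistently, while our algorithm has regret $\widetilde O(\sqrt K)$.

For comparison, with a single curator Ngo et al. state the bound $\widetilde O(\sqrt{d^3H^4K}+d^{5/4}H^3\sqrt{K/\epsilon})$. Sahu (2025) states $\widetilde O(d\sqrt{H^3K}+d^{7/6}H^{15/4}\sqrt K/\epsilon)$. Our privacy term is polylogarithmic in $K$ under a weaker trust assumption. Our powers of $d$ and $H$ are larger, so those bounds remain smaller when $\epsilon$ is constant.

**Our techniques.** Each user receives a public random label that perturbs the parameter of the greedy policy. Every curator correlates its own records with the labels. The label acts as an instrumental variable, so these correlations approximately satisfy the Bellman equations, although no two records are ever joined.

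Two difficulties remain. First, feature directions that actions cannot influence may never be identified. We therefore use a bonus that depends only on differences between actions. Second, errors in these directions can multiply at each step of value iteration, and fresh rollouts cannot repair them, because the adversary need not offer an initial state again. We avoid this by solving the equations of all remaining steps together. The resulting regret is bounded by a *linear* function of the single-step sums (Lemma 9), which a determinant-doubling rule controls.

### 1.2 Related Work

Private linear MDPs were studied by Luyo et al. (2021), Ngo et al. (2022) and Sahu (2025), building on Jin et al. (2020). From Ngo et al. we take the combination of continual counters with Gaussian releases at rare, adaptively chosen updates. The doubling rule goes back to Abbasi-Yadkori et al. (2011) and Wang et al. (2021). Zhou (2026a) explains that its usual analysis fails for noisy Gram matrices, which need not increase. Our design matrices increase by construction.

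For linear contextual bandits with one curator, an additive privacy cost was obtained by Chen et al. (2025) for i.i.d. contexts. Zhou (2026b) obtained it for adversarial contexts and reports a concurrent result of Saha et al. Terms of order $\sqrt K$ and $1/\epsilon$ are needed already with one curator (Shariff and Sheffet, 2018; Vietri et al., 2020).

Chakraborty et al. (2025) give minimax rates for privately estimating a correlation across two servers. Our value-estimation bound is an instance of that phenomenon, and its proof adapts the tensorization argument of Hadar et al. (2019). We know of no earlier regret bound for private RL with trajectories divided among curators.

Average Bellman errors (Jiang et al., 2017) and policy feature vectors (Liu et al., 2024, 2026) also depend only on single-step marginals, but they refer to a fixed initial distribution. Our algorithm draws on two-sample instrumental variables (Angrist and Krueger, 1992), least-squares temporal differences (Bradtke and Barto, 1996), randomized value functions (Osband et al., 2016) and the convexity view of Thompson sampling (Abeille and Lazaric, 2017).

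## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_S^2=u^\top Su$. Throughout, $D=dH$. The notation $\widetilde O$ hides powers of $\log(dHK/p)$, where $p$ is the failure probability.

### 2.1 Markov Decision Process

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, kernels $\mathbb P_h$ and rewards $r_h(x,a)\in[0,1]$ for $h\in[H]$. We write $\mathbb P_hf(x,a)$ for the mean of $f$ at the next state, and $V_h^\pi$, $V_h^\star$, $Q_h^\star$ for the usual value functions.

An adversary chooses each initial state $x_1^k$ with knowledge of the past. Let $\mathcal F_k$ be the history up to and including this choice. The regret is
$$R(K)=\sum_{k=1}^K\Big(V_1^\star(x_1^k)-\mathbb E\Big[\sum_{h=1}^H r_h^k\,\Big|\,\mathcal F_k\Big]\Big).$$
If episode $k$ follows a possibly randomized Markov policy $\pi_k$, the subtracted term is $V_1^{\pi_k}(x_1^k)$.

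### 2.2 Linear MDP

**Assumption 1** (Jin et al., 2020). There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vectors $\theta_h$ and unknown $\mathbb R^d$-valued measures $\mu_h$ such that
$$r_h(x,a)=\langle\phi(x,a),\theta_h\rangle,\qquad \mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle.$$
Moreover $\|\phi(x,a)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

We abbreviate $\phi_h^k=\phi(x_h^k,a_h^k)$.

### 2.3 Differential Privacy with One Curator per Step

A *split protocol* has $H$ curators who communicate only through a public billboard. In episode $k$, curator $h$ sees $x_h^k$, chooses $a_h^k$ and sees $r_h^k$. Its actions and posts depend only on the billboard, its own records and its own coins. The billboard determines who posts next, and any finite number of posts is allowed. A protocol is *committed* if each user is served by a deterministic Markov policy computed from the billboard before that user arrives.

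As in Vietri et al. (2020), a user is a depth-$H$ tree listing the states and rewards that follow every action sequence. Since arrivals may be adaptive, an *input* is a sequence of $K$ rules. Rule $k$ maps the billboard at the start of episode $k$ to a tree. Two inputs are neighbors if they differ in one rule. Constant rules give the usual fixed user sequences.

**Definition 2.** A split protocol is $(\epsilon,\delta)$-*private* if its complete billboard $\Pi$ satisfies
$$\Pr[\Pi(U)\in E]\le e^\epsilon\Pr[\Pi(U')\in E]+\delta$$
for all neighboring inputs $U,U'$ and all events $E$.

The definition restricts what curators communicate. A curator still learns whatever the user's state at its own step reveals. If actions depend only on the billboard and the current state, Definition 2 implies $(\epsilon,\delta)$-JDP: the actions of all users other than $k$ are private with respect to user $k$. This is the billboard lemma of Hsu et al. (2016).

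## 3 Private RL from Single-Step Sums

**Labels and policies.** Fix a multiset $\mathcal Z$ of $O(d^2)$ vectors in $\{\pm1\}^d$, invariant under negation, such that a uniform $\zeta\in\mathcal Z$ has four-wise independent coordinates (Alon et al., 1986). After user $k$ arrives, curator 1 posts a *label* $z^k=(z_1^k,\dots,z_H^k)\in\{\pm1\}^D$ whose blocks are independent and uniform on $\mathcal Z$.

Let $a(x;v)$ maximize $\langle\phi(x,a),v\rangle$, with a fixed order for ties, and put $\phi(x;v)=\phi(x,a(x;v))$. A policy is specified by vectors $\hat w_h\in\mathbb R^d$ and matrices $C_h\in\mathbb R^{d\times d}$. Curator $h$ plays
$$a_h^k=a(x_h^k;\hat w_h+C_hz_h^k).\tag{1}$$
Averaged over the label, this is a Markov policy $\pi$. Define
$$
\begin{aligned}
\bar\phi_h(x)&=\mathbb E_\zeta\,\phi(x;\hat w_h+C_h\zeta),\\
g_h(x,\zeta)&=\big\langle\phi(x;\hat w_h+C_h\zeta)-\phi(x;\hat w_h-C_h\zeta),\,C_h\zeta\big\rangle,\\
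b_h(x)&=\mathbb E_\zeta\min\{1,g_h(x,\zeta)/H\}.
\end{aligned}
$$
Adding the optimality inequalities of the two greedy actions gives $g_h\ge0$, so $b_h\in[0,1]$. Our exploration bonus is $13Hb_h$.

**Parameters.** Given $\epsilon\in(0,1]$, $\delta\in(0,1/e]$ and $p\in(0,1/2]$, set
$$
\begin{gathered}
\rho=\frac{\epsilon^2}{9\log(1/\delta)},\qquad J=\lfloor\log_2K\rfloor+1,\qquad m=\lfloor d\log_2(5K^3)\rfloor+1,\\
W=14\sqrt d\,H^2,\qquad \beta=\sqrt{5mH}\,W,\qquad s_1^2=5DHJ/\rho,\qquad s_2^2=5DmH/\rho,\\
L=\log(8HK^2/p)+(D+d)\log9+2d\log(19\beta dK),\\
\tau=\sqrt{DL}+s_1\sqrt{2dJ}+s_2,\qquad \sigma(n)=3\sqrt L\,(\sqrt n+\tau).
\end{gathered}
$$

**Binary mechanism.** For an interval $\mathcal I$ of episodes, consider the $D\times(d+1)$ matrix
$$\sum_{k\in\mathcal I}z^k\big[(\phi_l^k)^\top\;\;r_l^k\big].\tag{2}$$
Whenever a dyadic interval ends, each curator $l$ posts (2) for that interval with independent $\mathcal N(0,s_1^2)$ noise in each entry (Dwork et al., 2010; Chan et al., 2011). Any interval $\mathcal I$ is the disjoint union of its maximal dyadic subintervals, of which there are at most $2J$. Add their posts, divide by $\sigma(|\mathcal I|)$, and call the result $[A_l(\mathcal I)\;\;\hat r_l(\mathcal I)]$.

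**Experiments.** The policy is constant during each *epoch*. A completed epoch is stored as one *experiment* $i$. It consists of the interval $\mathcal I_i$, one step $l_i$, and the statistics $A_i=A_{l_i}(\mathcal I_i)$ and $\hat r_i=\hat r_{l_i}(\mathcal I_i)$. The design matrix of step $l$ is
$$\Sigma_l=\mathbf I+\sum_{i:\,l_i=l}A_i^\top A_i.$$
When the policy changes, curator $h=l_i+1$ *refreshes* the experiment by posting
$$[B_i\;\;\hat b_i]=\frac1{\sigma(|\mathcal I_i|)}\Big(\sum_{k\in\mathcal I_i}z^k\big[\bar\phi_h(x_h^k)^\top\;\;b_h(x_h^k)\big]+N'\Big),\tag{3}$$
where $N'$ has fresh independent $\mathcal N(0,s_2^2)$ entries. If $l_i=H$, we set $B_i=0$ and $\hat b_i=0$.

**Joint least squares.** Suppose the policy has been fixed at all steps after $h$. For $v=(v_h,\dots,v_H)$, with $v_{H+1}=0$, let
$$\mathcal L_h(v)=m\sum_{l\ge h}\|v_l\|^2+\sum_{i:\,l_i\ge h}\big\|A_iv_{l_i}-B_iv_{l_i+1}-\hat r_i-13H\hat b_i\big\|^2.$$
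Let $q_h$ be its quadratic part, obtained by deleting $\hat r_i$ and $\hat b_i$. Define the Schur complement $S_h\succeq m\mathbf I$ by
$$\|u\|_{S_h}^2=\min\{q_h(v):v_h=u\}.$$
If $\bar v$ minimizes $\mathcal L_h$, we set
$$\hat w_h=\mathrm{round}(\bar v_h),\qquad C_h=\mathrm{round}\big(5\beta S_h^{-1/2}\big),\tag{4}$$
where each entry is rounded to a nearest multiple of $1/(dK)$. The later blocks of $\bar v$ are discarded.

> **Algorithm 1 (Split Policy Iteration).** Start with no experiments. Repeat until $K$ users have been served.
>
> 1. For $h=H,\dots,1$: compute (4), and then let curator $h$ refresh every experiment with $l_i=h-1$.
> 2. Begin an epoch. For each arriving user, post a label, act by (1) and update the counters (2).
> 3. After each user, let $\mathcal I$ be the epoch so far. Check whether some step $l$ with fewer than $m$ experiments satisfies
> $$\det\big(\Sigma_l+A_l(\mathcal I)^\top A_l(\mathcal I)\big)\ge2\det\Sigma_l.$$
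> If so, store $\mathcal I$ as an experiment at the smallest such step and return to line 1.

All computations other than (1)–(3) use only the billboard. There are at most $mH+1$ epochs, so the algorithm uses $K\cdot\mathrm{poly}(d,H,|\mathcal A|,\log K)$ arithmetic operations.

## 4 Analysis

We bound the number of updates, then prove privacy, and then bound the regret. The utility arguments use one concentration event, established in Appendix A. Let
$$\mathcal G=\{v\in(dK)^{-1}\mathbb Z^d:\|v\|\le9\beta\},$$
and call a pair $(\hat w,C)$ *regular* if $\hat w+C\zeta\in\mathcal G$ for every $\zeta\in\mathcal Z$.

**Lemma 3.** With probability at least $1-p/2$, the following event $\mathcal E$ holds.

(a) For every step and interval, the total noise added to (2) has norm at most $3s_1\sqrt{2JL}$. Every noise matrix $N'$ in (3) has norm at most $3s_2\sqrt L$.

(b) For every $l<H$, every interval $\mathcal I$, every regular pair at step $l+1$, and $f\in\{\bar\phi_{l+1},b_{l+1}\}$,
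$$\Big\|\sum_{k\in\mathcal I}z^k\big(f(x_{l+1}^k)-\mathbb P_lf(x_l^k,a_l^k)\big)^\top\Big\|\le3\sqrt L\big(\sqrt{|\mathcal I|}+\sqrt{DL}\big).$$

### 4.1 Switching Cost

**Theorem 4.** On $\mathcal E$, every step always has fewer than $m$ experiments. Hence the cap in line 3 never applies, and there are at most $mH$ epochs.

*Proof.* By Lemma 3(a) and $\sigma(n)\ge\sqrt D$, we have $\|A_i\|\le K+1\le2K$. If step $l$ has $n\le K$ experiments, then
$$2^n\le\det\Sigma_l\le(1+4nK^2)^d\le(5K^3)^d.$$
Thus $n<m$. ∎

### 4.2 Privacy Analysis

**Theorem 5 (Privacy).** Algorithm 1 is $(\epsilon,\delta)$-private, and therefore $(\epsilon,\delta)$-JDP.

*Proof.* We use fully adaptive Gaussian composition, as in Feldman and Zrnic (2021). Fix two inputs that differ in rule $k$, and a common billboard prefix. The prefix determines the labels, policies and schedule so far. Every user other than $k$ therefore has the same records under both inputs.

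A new label has the same law under both inputs. Any other post $t$, before its public rescaling, is Gaussian with entrywise variance $s_{(t)}^2\in\{s_1^2,s_2^2\}$. Its two means differ by a matrix $\Delta_t$. This matrix is zero unless the sum includes user $k$, and in that case $\|\Delta_t\|_F^2\le D(4+1)$.

User $k$ appears in at most $HJ$ counter posts. The user also belongs to at most one experiment, which is refreshed at most $mH$ times. Along every billboard,
$$\sum_t\frac{\|\Delta_t\|_F^2}{2s_{(t)}^2}\le\frac{5DHJ}{2s_1^2}+\frac{5DmH}{2s_2^2}=\rho.$$
For $\alpha>1$, the two conditional densities of post $t$ satisfy
$$p_t^\alpha(p_t')^{1-\alpha}=\tilde p_t\exp\Big(\alpha(\alpha-1)\frac{\|\Delta_t\|_F^2}{2s_{(t)}^2}\Big)$$
for another Gaussian density $\tilde p_t$. Multiplying over $t$ and integrating bounds the Rényi divergence of order $\alpha$ between the billboards by $\alpha\rho$. By Fact 14, the billboard is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, and the first parameter is at most $\epsilon$. ∎

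The counts in this proof hold whatever values are posted. An honest curator's posts therefore protect its own records even if all the others lie and collude.

### 4.3 Regret Analysis

**Theorem 6 (Regret).** Under Assumption 1, with probability at least $1-p$, Algorithm 1 satisfies
$$R(K)\le\widetilde O\left(d^{5/2}H^{9/2}\sqrt K+\frac{d^4H^6\sqrt{\log(1/\delta)}}{\epsilon}\right).$$

Fix an epoch and its policy $\pi$. Let $U_h$ be the value function of $\pi$ in the true MDP when the rewards are $r_l(x,a)+13Hb_l(x)$. Put
$$w_l=\theta_l+\int U_{l+1}\,d\mu_l,\qquad \nu_l=\int b_{l+1}\,d\mu_l,\qquad T_l=\int\mu_l(dx)\,\bar\phi_{l+1}(x)^\top,$$
with all quantities of index $H+1$ equal to zero. Then
$$U_l=13Hb_l+\langle\bar\phi_l,w_l\rangle,\qquad w_l=\theta_l+13H\nu_l+T_lw_{l+1}.\tag{5}$$
Assumption 1 gives $\|\nu_l\|,\|T_l\|\le\sqrt d$. Since $0\le U_{l+1}\le(H-1)(1+13H)$, it also gives $\|w_l\|\le W$. This last bound holds however poor the estimates are, because $U$ is a true value function.

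**Confidence bounds.**

**Lemma 7.** On $\mathcal E$, the following hold in every epoch and for every $h$.

(a) Every experiment with $l_i=h$ satisfies $\|A_iT_h-B_i\|\le1$, $\|A_i\nu_h-\hat b_i\|\le1$ and $\|A_i\theta_h-\hat r_i\|\le1$.

(b) We have $w_h=\hat w_h+C_hy$ for some $y$ with $\|y\|\le1/2$, and $\|S_h^{1/2}C_h\|\le6\beta$.

(c) The pair $(\hat w_h,C_h)$ is regular.

*Proof.* We use backward induction on $h$.

(a) Suppose $h<H$, and let $n=|\mathcal I_i|$. Since $T_h^\top\phi_h^k=\mathbb P_h\bar\phi_{h+1}(x_h^k,a_h^k)$, the matrix $\sigma(n)(A_iT_h-B_i)$ has three parts: a sampling error, counter noise multiplied by $T_h$, and refresh noise. By (c) at step $h+1$ and Lemma 3, its norm is at most
$$3\sqrt L(\sqrt n+\sqrt{DL})+3s_1\sqrt{2dJL}+3s_2\sqrt L=\sigma(n).$$
The same argument applies to $A_i\nu_h-\hat b_i$. For $h=H$ both expressions vanish. For every $h$, the third expression contains only the counter noise multiplied by $(\theta_h^\top,-1)^\top$. Its norm is at most $3s_1\sqrt{2JL}(\sqrt d+1)/\sigma(n)$. To bound this by one, note that the sharper factor $\sqrt{d+1}$ may replace $\sqrt d+1$, and that
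$$s_1\sqrt{2J}\,(\sqrt{d+1}-\sqrt d)\le s_1\sqrt{J/(2d)}.$$
We absorb this excess by the slightly stronger noise bound (9) in Appendix A, which is part of $\mathcal E$. It states directly that the counter noise multiplied by $(\theta_h^\top,-1)^\top$ has norm at most $3s_1\sqrt{2dJL}\le\sigma(n)$.

(b) Let $w=(w_h,\dots,w_H)$. By (5) and part (a) at all steps $l\ge h$, each residual in $\mathcal L_h(w)$ has norm at most $1+13H+W\le2W$. Therefore
$$\|w_h-\bar v_h\|_{S_h}^2\le q_h(w-\bar v)=\mathcal L_h(w)-\mathcal L_h(\bar v)\le mHW^2+4mHW^2=\beta^2.$$
Setting the later blocks to zero in the definition of $S_h$ gives
$$S_h\preceq m\mathbf I+\sum_{i:\,l_i=h}A_i^\top A_i\preceq5mK^2\mathbf I.$$
Both rounding errors in (4) have norm at most $1/K$. After multiplication by $S_h^{1/2}$, they have norm at most $\sqrt{5m}\le\beta$. Hence $\|w_h-\hat w_h\|_{S_h}\le2\beta$, and all singular values of $S_h^{1/2}C_h$ lie in $[4\beta,6\beta]$. This proves (b).

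(c) The vector $\hat w_h+C_h\zeta$ lies on the grid because $\zeta$ has integer entries. Since $S_h\succeq m\mathbf I$ and $m\ge d$, its norm is at most $W+(2\beta+6\beta\sqrt d)/\sqrt m\le9\beta$. ∎

**Optimism.**

**Lemma 8.** On $\mathcal E$, we have $U_h\ge V_h^\star$ for every $h$ and every epoch.

*Proof.* Fix $h$ and $x$, and let $a_0=a(x;\hat w_h)$. Define
$$\psi_a=C_h^\top\big(\phi(x,a)-\phi(x,a_0)\big),\qquad c_a=\langle\phi(x,a_0)-\phi(x,a),\hat w_h\rangle\ge0,$$
and $F(t)=\max_a\{\langle\psi_a,t\rangle-c_a\}\ge0$. The action $a_\zeta=a(x;\hat w_h+C_h\zeta)$ attains $F(\zeta)$, so
$$g_h(x,\zeta)=F(\zeta)+F(-\zeta)+c_{a_\zeta}+c_{a_{-\zeta}}.\tag{6}$$
Take $y$ from Lemma 7(b). The loss of $a_\zeta$ under $w_h$ is
$$
\begin{aligned}
\ell(\zeta)&:=\max_a\langle\phi(x,a)-\phi(x,a_\zeta),w_h\rangle\\
&=F(y)+\big(\langle\psi_{a_\zeta},-y\rangle-c_{a_\zeta}\big)+2c_{a_\zeta}\le F(y)+F(-y)+2g_h(x,\zeta).
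\end{aligned}
$$
Let $a$ attain $F(y)$. Four-wise independence gives $\mathbb E\langle\psi_a,\zeta\rangle^2=\|\psi_a\|^2$ and $\mathbb E\langle\psi_a,\zeta\rangle^4\le3\|\psi_a\|^4$. By the Paley–Zygmund inequality, with probability at least $3/16$,
$$|\langle\psi_a,\zeta\rangle|\ge\|\psi_a\|/2\ge\langle\psi_a,y\rangle.$$
On this event, (6) gives $g_h(x,\zeta)\ge F(y)$. Thus $\min\{H,F(y)\}\le\frac{16}3Hb_h(x)$, and likewise for $-y$. It follows that
$$\mathbb E_\zeta\min\{H,\ell(\zeta)\}\le\big(\tfrac{32}3+2\big)Hb_h(x)\le13Hb_h(x).$$
Now suppose $U_{h+1}\ge V_{h+1}^\star$. Then $\langle\phi(x,a),w_h\rangle\ge Q_h^\star(x,a)\ge0$ for all $a$. Since $V_h^\star\le H$,
$$V_h^\star(x)-\langle\phi(x,a_\zeta),w_h\rangle\le\min\{H,\ell(\zeta)\}.$$
Averaging over $\zeta$ and using (5) gives $V_h^\star(x)\le U_h(x)$. Backward induction completes the proof. ∎

**A linear bound on regret.** The next lemma expresses the bonuses through quantities that the curators can count separately.

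**Lemma 9.** There are matrices $\Gamma_1,\dots,\Gamma_H\in\mathbb R^{D\times d}$, determined by the MDP and the billboard at the start of the epoch, such that on $\mathcal E$
$$\sum_l\|\Gamma_l\Sigma_l^{1/2}\|_F^2\le(15\beta)^2D,\tag{7}$$
and for every state $x$,
$$V_1^\star(x)-V_1^\pi(x)\le26\,\mathbb E\Big[\sum_lz^\top\Gamma_l\,\phi(x_l,a_l)\Big].$$
The expectation is over a fresh label $z$ and a trajectory following (1) from $x_1=x$.

*Proof.* For $u=(u_h,\dots,u_H)$ with $u_{H+1}=0$, write $R_l(u)=u_l-T_lu_{l+1}$. By Lemma 7(a),
$$\|R_l(u)\|_{\Sigma_l}^2\le2\|u_l\|^2+(2d+2m)\|u_{l+1}\|^2+2\sum_{i:\,l_i=l}\|A_iu_l-B_iu_{l+1}\|^2.$$
Summing gives $\sum_{l\ge h}\|R_l(u)\|_{\Sigma_l}^2\le6q_h(u)$.

For $h\in[H]$ and $j\in[d]$, let $u^{h,j}$ minimize $q_h$ subject to $u_h$ being column $j$ of $C_h$. Lemma 7(b) gives $q_h(u^{h,j})\le36\beta^2$. Let row $(h,j)$ of $\Gamma_l$ be $R_l(u^{h,j})^\top$ if $l\ge h$, and zero otherwise. The left side of (7) is then at most $216D\beta^2$, which proves (7).

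Write $\phi_l=\phi(x_l,a_l)$. The block $z_h$ is symmetric and independent of $x_h$. By Lemma 8,
$$V_1^\star(x)-V_1^\pi(x)\le13H\sum_h\mathbb E\,b_h(x_h)\le13\sum_h\mathbb E\,g_h(x_h,z_h)=26\sum_{h,j}\mathbb E\big[z_{h,j}\langle\phi_h,u_h^{h,j}\rangle\big].$$
For $h\le l<H$, the block $z_{l+1}$ is independent of $(z_h,x_{l+1})$. Hence, for any fixed vector $v$,
$$\mathbb E[z_{h,j}\langle\phi_l,T_lv\rangle]=\mathbb E[z_{h,j}\langle\bar\phi_{l+1}(x_{l+1}),v\rangle]=\mathbb E[z_{h,j}\langle\phi_{l+1},v\rangle].$$
The sum $\sum_{l\ge h}\mathbb E[z_{h,j}\langle\phi_l,R_l(u^{h,j})\rangle]$ therefore telescopes to $\mathbb E[z_{h,j}\langle\phi_h,u_h^{h,j}\rangle]$. Summing over $h$ and $j$ proves the claim. ∎

**Proof of Theorem 6.** Let $\Xi_k=\sum_l(z^k)^\top\Gamma_l\phi_l^k$, using the matrices of the epoch that contains $k$. If these matrices violate (7), set $\Xi_k=0$ instead. This choice is $\mathcal F_k$-measurable, and $|\Xi_k|\le15\beta D\sqrt H$ always. By Lemma 9 and the Azuma–Hoeffding inequality, with probability at least $1-p$ the event $\mathcal E$ holds and
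$$R(K)\le26\sum_k\Xi_k+390\,\beta D\sqrt{2HK\log(2/p)}.\tag{8}$$

Fix an epoch $\mathcal I$ and a step $l$, and let $M_l=\sum_{k\in\mathcal I}z^k(\phi_l^k)^\top$. Let $\mathcal I'$ be $\mathcal I$ without its last episode. If $\mathcal I'$ is nonempty, then by Theorem 4 the determinant test failed on it. So $A=A_l(\mathcal I')$ satisfies
$$1+\|A\Sigma_l^{-1/2}\|_F^2\le\det\big(\mathbf I+\Sigma_l^{-1/2}A^\top A\Sigma_l^{-1/2}\big)<2.$$
The noise in $\sigma(|\mathcal I'|)A$ has $d$ columns, so its Frobenius norm is at most $3s_1\sqrt{2dJL}$. The last episode contributes at most $\sqrt D$. Since $\Sigma_l\succeq\mathbf I$,
$$\|M_l\Sigma_l^{-1/2}\|_F\le\sigma(|\mathcal I|)+3s_1\sqrt{2dJL}+\sqrt D\le2\sigma(|\mathcal I|).$$
This also holds if $\mathcal I'$ is empty. By (7) and Cauchy–Schwarz,
$$\sum_{k\in\mathcal I}\Xi_k=\sum_l\big\langle\Gamma_l\Sigma_l^{1/2},M_l\Sigma_l^{-1/2}\big\rangle\le30\beta\sqrt{DH}\,\sigma(|\mathcal I|).$$
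There are at most $mH$ epochs, so
$$\sum_k\Xi_k\le90\beta\sqrt{DHL}\,\big(\sqrt{mHK}+mH\tau\big).$$
Finally, $\beta=\widetilde O(dH^{5/2})$, both $L$ and $mH$ are $\widetilde O(D)$, and $\tau=\widetilde O(D/\sqrt\rho)$. Substituting into (8) proves the theorem. ∎

## 5 Lower Bounds

Algorithm 1 draws the label after the initial state is chosen, and it never needs accurate estimates of $V^\star$. The next theorem explains both features.

**Theorem 10.** Let $H=2$, $d=4$, $\epsilon\in(0,1]$ and $\delta\le\epsilon^2/4$. Consider any $(\epsilon,\delta)$-private split protocol.

(a) If the protocol is committed, there are an MDP with two states and two actions and an adversary for which
$$\mathbb E\,R(K)\ge\tfrac1{24}\min\{K,\sqrt K/\epsilon\}.$$

(b) For any estimator $\widehat V$ computed from the billboard, there is such an MDP, with i.i.d. uniform initial states, for which
$$\Pr\Big[\|\widehat V-V_1^\star\|_\infty\ge\tfrac16\min\{1,1/(\epsilon\sqrt K)\}\Big]\ge\tfrac14.$$

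The proof uses the following inequality, which holds for any number of rounds. It is proved in Appendix B.

**Lemma 11.** Let $(X_k,Y_k)_{k\le K}$ be i.i.d. on $\{\pm1\}^2$ with probabilities $(1+\gamma xy)/4$, where $|\gamma|<1$. One party holds $X$ and another holds $Y$. Suppose their transcript is $(\epsilon,\delta)$-DP under the replacement of one pair, and let $P_\gamma$ be its law. Then
$$\mathrm{KL}(P_\gamma\|P_0)\le K\gamma^2(\epsilon^2/2+2\delta).$$

*Proof of Theorem 10.* Put $\gamma=\frac13\min\{1,1/(\epsilon\sqrt K)\}$. For $s\in\{\pm1\}$, define an MDP with states $\pm1$, actions *safe* and *risky*, and one-hot features. The first step gives no reward. After *safe*, the next state is uniform. After *risky* in state $x$, it has mean $s\gamma x$. The second step gives reward $(1+x_2)/2$. A wrong first action costs $\gamma/2$.

(a) The adversary reads $\pi_k$ from the billboard. If $\pi_k$ takes the same first action in both states, the adversary draws $x_1^k$ uniformly. The expected regret is then $\gamma/4$ for either $s$. Otherwise it chooses the state in which $\pi_k$ plays *safe*. The regret is then $\gamma/2$ for one sign and zero for the other. Thus the expected total regret under $s$ is $\mathbb E_s\,\ell_s(\Pi)$, for nonnegative functions of the billboard with $\ell_++\ell_-=K\gamma/2$.

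Two parties holding $X$ and $Y$ with correlation $s\gamma$ can simulate this interaction. If $\pi_k$ plays *risky* in both states, they use $(x_1^k,x_2^k)=(X_k,Y_k)$. In every other case *safe* is played, and each party generates its state from the billboard and its own auxiliary coins. For fixed auxiliary coins, replacing $(X_k,Y_k)$ changes only rule $k$. Lemma 11 and Pinsker's inequality therefore give
$$\mathrm{TV}(P_\gamma,P_{-\gamma})\le2\sqrt{K\gamma^2\epsilon^2/2}\le\tfrac12.$$
The two expected regrets sum to at least $\frac{K\gamma}2(1-\mathrm{TV})\ge K\gamma/4$. One of them is at least $K\gamma/8$.

(b) Let both actions behave as *risky*. The states are then the pairs $(X_k,Y_k)$ under any protocol, and the same total variation bound holds. The two possible values of $V_1^\star(+1)$ differ by $\gamma$. Under at least one sign, the estimate errs by at least $\gamma/2$ with probability at least $1/4$. ∎

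Both the split and the adaptivity of the adversary matter in part (a). With one curator, the instance is a linear contextual bandit, and the committed JDP algorithm of Zhou (2026b) has regret $\widetilde O(\sqrt K+\sqrt{\log(1/\delta)}/\epsilon)$ on it. If the initial states are fixed in advance, each label of Algorithm 1 can be posted before its user arrives, which makes the algorithm committed.

## 6 Conclusion

Dividing each trajectory among $H$ distrustful curators leaves the optimal dependence of regret on $K$ and $\epsilon$ unchanged, up to logarithms. It does change which algorithms attain it. Deterministic posted policies pay $\sqrt K/\epsilon$, while a fresh public label makes the privacy cost additive. We have not determined the optimal powers of $d$ and $H$. In particular, it remains open whether the split must increase the coefficient of $\sqrt K$.

## A Proof of Lemma 3

**Privacy noise.** Since $L\ge D+d+1$, we have $\sqrt D+\sqrt{d+1}+\sqrt{2L}\le3\sqrt L$. The total counter noise $N$ for a fixed step $l$ and a fixed interval has i.i.d. Gaussian entries of variance at most $2Js_1^2$. By Fact 12, each bound in part (a) fails with probability at most $e^{-L}$.

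We also include in $\mathcal E$ the bound
$$\big\|N(\theta_l^\top,-1)^\top\big\|\le3s_1\sqrt{2dJL}\quad\text{for every step and interval.}\tag{9}$$
The vector on the left has $D$ i.i.d. Gaussian entries of variance at most $2Js_1^2(d+1)\le4dJs_1^2$. By Fact 12, its norm exceeds $2s_1\sqrt{dJ}(\sqrt D+\sqrt{2L})$ with probability at most $e^{-L}$. Since $D\le L/2$, this threshold is at most $3s_1\sqrt{2dJL}$.

There are at most $HK^2$ pairs of a step and an interval, and at most $K^2$ refreshes. All these bounds together fail with probability at most $3HK^2e^{-L}\le p/4$.

**Sampling error.** Fix $l<H$, an interval of length $n$, a unit vector $\omega\in\mathbb R^D$ and a function $f:\mathcal S\to[-1,1]$. The variables
$$\xi_k=\langle\omega,z^k\rangle\big(f(x_{l+1}^k)-\mathbb P_lf(x_l^k,a_l^k)\big)$$
are martingale differences with $|\xi_k|\le2\sqrt D$. Their conditional variance given $\mathcal F_k$ is at most $\mathbb E\langle\omega,z^k\rangle^2=1$. By Fact 13, their sum exceeds $\sqrt{2nL}+\frac43\sqrt DL$ with probability at most $e^{-L}$.

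Take $1/4$-nets of the unit spheres of $\mathbb R^D$ and $\mathbb R^d$, of sizes at most $9^D$ and $9^d$. Apply the bound to every $\omega$ in the first net and to the functions
$$x\mapsto\langle\phi(x;v),u\rangle,\qquad x\mapsto\min\Big\{1,\frac{\langle\phi(x;v)-\phi(x;v'),v-v'\rangle}{2H}\Big\},$$
where $v,v'\in\mathcal G$ and $u$ lies in the second net. Since $|\mathcal G|\le(19\beta dK)^d$, the total failure probability is at most $2HK^29^{D+d}|\mathcal G|^2e^{-L}\le p/4$.

Passing from the nets to the norm costs a factor of at most two. This gives the bound in part (b) for every function $\phi(\cdot\,;v)$ and every function of the second kind. For a regular pair, $\bar\phi_{l+1}$ and $b_{l+1}$ are averages of such functions, with $v,v'=\hat w\pm C\zeta$. Convexity of the norm completes the proof. ∎

## B Proof of Lemma 11

Let $\Pi$ be the transcript, and compute mutual information under parameter $\gamma$. Each message depends on one party's input and coins and on the earlier messages. Hence the likelihood of a transcript is a function of $X$ times a function of $Y$. In particular, under parameter zero, $X$ and $Y$ are independent given $\Pi$.

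The divergence between the joint laws of $(X,Y,\Pi)$ under $\gamma$ and under zero equals $I(X;Y)$. Mutual information is the least divergence to a product law, so the chain rule gives
$$I(X;Y)\ge\mathrm{KL}(P_\gamma\|P_0)+I(X;Y\mid\Pi).$$
Put $\Pi_k=(\Pi,X_{<k},Y_{>k})$. The chain rule also gives $I(X;Y\mid\Pi)\ge\sum_kI(X_k;Y_k\mid\Pi_k)$. Hence
$$\mathrm{KL}(P_\gamma\|P_0)\le\sum_k\big(I(X_k;Y_k)-I(X_k;Y_k\mid\Pi_k)\big).\tag{10}$$

Fix $k$. Write the conditional law of $(X_k,Y_k)$ given $\Pi_k$ as
$$Q_{xy}=\lambda_{xy}(1+\gamma xy)/4.$$
Here $\lambda_{xy}$ is the density of $\Pi_k$ given $(X_k,Y_k)=(x,y)$, relative to its unconditional law. Given $(X_{<k},Y_{>k})$, the vectors $X_{>k}$ and $Y_{<k}$ are independent. Summing them out of the likelihood shows that $\lambda_{xy}$ is a function of $x$ times a function of $y$. Thus $\lambda_{++}\lambda_{--}=\lambda_{+-}\lambda_{-+}$, and
$$\mathrm{Cov}_Q(X_k,Y_k)=4(Q_{++}Q_{--}-Q_{+-}Q_{-+})=\gamma\lambda_{++}\lambda_{--}.$$

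The Donsker–Varadhan inequality with test function $\log(1+\gamma xy)$ shows that the mutual information of $Q$ is at least
$$\mathbb E_Q\log(1+\gamma X_kY_k)-\log\big(1+\gamma\,\mathbb E_QX_k\,\mathbb E_QY_k\big).$$
The first term averages over $\Pi_k$ to $I(X_k;Y_k)$. Using $\log(1+t)\le t$ and then $1-t^2\le2-2t$, the $k$th term of (10) is at most
$$\gamma\,\mathbb E\big[\mathbb E_QX_k\,\mathbb E_QY_k\big]=\gamma^2\big(1-\mathbb E\lambda_{++}\lambda_{--}\big)\le\gamma^2\,\mathbb E\big(\sqrt{\lambda_{++}}-\sqrt{\lambda_{--}}\big)^2.$$

The other pairs are independent of pair $k$. Privacy therefore gives $\mathbb E(\lambda_{++}-e^\epsilon\lambda_{--})_+\le\delta$, and likewise with the two densities exchanged. For $a\ge b\ge0$,
$$(\sqrt a-\sqrt b)^2\le a\epsilon^2/4+(a-e^\epsilon b)_+.$$
Indeed, for $a\le e^\epsilon b$ this follows from $1-e^{-\epsilon/2}\le\epsilon/2$, and beyond that point the left side has derivative at most one in $a$. Applying this inequality to both orderings bounds the last expectation by $\epsilon^2/2+2\delta$. Summing in (10) proves the lemma. ∎

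## C Auxiliary Results

**Fact 12** (Gaussian concentration). An $a\times b$ matrix with i.i.d. $\mathcal N(0,s^2)$ entries has norm at most $s(\sqrt a+\sqrt b+\sqrt{2L})$ with probability at least $1-e^{-L}$. A vector with $a$ such entries has norm at most $s(\sqrt a+\sqrt{2L})$ with the same probability.

**Fact 13** (Freedman's inequality). Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_k|\le c$ and conditional variances at most one. Then $\sum_k\xi_k\le\sqrt{2nL}+\frac23cL$ with probability at least $1-e^{-L}$.

**Fact 14** (Bun and Steinke, 2016). Suppose that for all neighboring inputs and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the outputs of a mechanism is at most $\alpha\rho$. Then the mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
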